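\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{runex}{Example 1}

\begin{document}

\title[Irrational random utility models: a short proof]{Irrational random utility models:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider finitely many alternatives, and suppose that choice probabilities are observed from all menus of size two and three, and possibly from others. Caliari and Petri proved that these probabilities can be generated by a population in which nobody maximizes a preference if and only if they satisfy a family of linear inequalities, the correlation bounds. We give a short, self-contained proof. It replaces their analysis of extreme points and their decomposition into two-type populations with one separating hyperplane. The same argument yields their results on partly irrational populations and on incomplete menu collections that satisfy their richness condition.
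\end{abstract}

\maketitle

{\small \textbf{Keywords}: Stochastic choice, random utility, correlation bounds, separation.}

{\small \textbf{JEL Classification}: D00, D90, D91.}

\section{Introduction}

A random utility model (RUM) explains aggregate choice probabilities by a population in which everybody maximizes a preference. Sometimes the same probabilities are also explained by a population in which nobody does. \citet{CP} determine when this happens, for a finite set of alternatives and a collection of menus that includes all binary and ternary ones. They prove that choice probabilities come from a wholly irrational population, a \emph{random non-utility model} (RNUM), if and only if they satisfy the \emph{correlation bounds}. Their main theorem is the restriction of this equivalence to RUMs.

The bounds have a simple reading. Fix a preference and ignore the menu formed by its two worst alternatives. Then the population must depart from that preference in at least one menu per person, on average. A relabeled case of their running example shows why one departure is the right threshold.

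\begin{runex}
There are three alternatives. Two thirds of a population have the preference $xPyPz$, and one third have the reverse preference $Q$. The first two columns of the table give their choices.
\begin{center}
\begin{tabular}{c|cc|ccc}
\hline\hline
Menu & $c_P$ & $c_Q$ & $c_1$ & $c_2$ & $c_3$\\
\hline
$xyz$ & $x$ & $z$ & $z$ & $x$ & $x$\\
$xy$  & $x$ & $y$ & $x$ & $y$ & $x$\\
$xz$  & $x$ & $z$ & $x$ & $x$ & $z$\\
$yz$  & $y$ & $z$ & $z$ & $y$ & $y$\\
\hline\hline
\end{tabular}
\end{center}
Each of $c_1,c_2,c_3$ departs from $P$ in exactly one of the first three menus, and each is irrational. In equal shares they reproduce the aggregate data. If the share of $P$ were larger than two thirds, there would be fewer than one such departure per person. Somebody would then follow $P$ in all three menus, and that person would be rational whatever she chose from $yz$.
\end{runex}

Necessity of the bounds is this counting argument. The work lies in sufficiency. Caliari and Petri reduce it to extreme points by the Krein--Milman theorem and then prove three lemmas. The first shows, by perturbation, that an extreme point either is an RNUM or makes some bound bind. The second decomposes a population with a binding bound into two-type populations. The third builds an irrational representation for each of these.

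Our proof has none of these steps. If the data are not an RNUM, we can attach costs to choices so that every irrational choice function costs more than the data do on average. Normalize the cheapest choice in each menu to be free. A choice function that is free throughout must then be rational. Any single departure from it is irrational, so that departure alone costs more than the data. But the data contain at least one departure per person, and hence cost more than themselves.

Section \ref{sec:rnum} gives the complete proof, and Section \ref{sec:irum} states the consequence for RUMs. The rest of the paper is not needed for these theorems. It shows that the same argument recovers the refinements and extensions that Caliari and Petri obtain from their construction.

\subsection{Related Literature}

The characterizations proved here are due to \citet{CP}, and our contribution is the proof of sufficiency. We use none of their results, but we do use one of their ideas: a single departure from a preference is irrational. It appears in Step 2 of the proof of their Lemma B.3 and in the proof of their Corollary 4.5, and we reprove it in Lemma \ref{lem:one}. The necessity argument is the usual Fr\'echet inequality, which \citet{HS} applied to individual rationality in demand analysis.

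Separation is a classical tool in stochastic choice. Our model is the proof by \citet{Stoye} of the theorem of \citet{MR}. Stoye also uses the adding-up constraints to make the separating vector nonnegative. That theorem involves every direction of separation. What we add is that, for irrational choice functions, a cheapest choice function singles out one correlation bound, and this bound alone rules out the given direction.

The underlying geometry is known in combinatorial optimization. Choice functions are the vertices of a product of simplices, and the RNUMs form the convex hull of the vertices left when the rational ones are deleted. \citet{Lee} studies such deletions for cubes. \citet[Proposition 7]{AADK} prove that groups of vertices with no edges between them can be deleted independently from any polytope. Their proof also tests an arbitrary linear objective. Their Proposition 19 describes the deletion of one face from a 0-1 polytope given by a totally unimodular system. These two results can be combined with Lemma \ref{lem:one} into another derivation of the theorem. That route needs a connectivity property of polytope graphs, taken from the simplex method, and the integrality of totally unimodular systems. Ours needs neither, and it does not treat the groups one at a time.

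\section{Preliminaries}\label{sec:prelim}

Let $X$ be a finite set of at least two alternatives, and let $\mathcal A$ be a collection of $K$ nonempty subsets of $X$, called \emph{menus}. Except in Appendix \ref{app:rich}, we assume that $\mathcal A$ contains every subset of size two or three.

A \emph{stochastic choice function} $\rho$ gives a probability distribution $\rho(\cdot,A)$ on each $A\in\mathcal A$. We regard it as a vector indexed by the pairs $(a,A)$ with $a\in A\in\mathcal A$. A \emph{choice function} $c$ selects one element $c(A)$ of each menu. We identify it with the stochastic choice function that puts probability one on these selections.

A \emph{preference} is a strict linear order $P$ on $X$, and $c_P$ selects the $P$-best element of each menu. A choice function is \emph{rational} if it equals $c_P$ for some $P$, and \emph{irrational} otherwise.

\subsection{Representations}

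A \emph{random choice model} (RCM) is a probability distribution $\mu$ on choice functions. It \emph{represents} $\rho$ if $\rho=\sum_c\mu(c)\,c$.

\begin{definition}
A stochastic choice function is a \emph{RUM} if it is represented by an RCM supported on rational choice functions. It is an \emph{RNUM} if it is represented by an RCM supported on irrational ones.
\end{definition}

Thus the RNUMs form the convex hull of the finitely many irrational choice functions.

\section{Random Non-Utility Models}\label{sec:rnum}

The \emph{bottom pair} of a preference $P$ is the menu of its two worst alternatives. Let $\mathcal A(P)$ consist of the other $K-1$ menus.

\begin{definition}[Correlation Bounds]
A stochastic choice function $\rho$ satisfies the \emph{correlation bounds} if, for every preference $P$,
\[
\mathbb C^\rho_P:=\sum_{A\in\mathcal A(P)}\rho(c_P(A),A)\le K-2 .
\]
\end{definition}

It is easier to count disagreements. Define the set of \emph{departures} from $P$, and their total probability, by
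\[
E(P)=\{(a,A): A\in\mathcal A(P),\ a\in A\setminus\{c_P(A)\}\},
\qquad
d_P(\rho)=\sum_{(a,A)\in E(P)}\rho(a,A).
\]
Since $d_P(\rho)=K-1-\mathbb C^\rho_P$, the correlation bounds say that
\[
d_P(\rho)\ge 1\quad\text{for every preference }P.
\]
For a choice function $c$, the integer $d_P(c)$ is the number of menus in $\mathcal A(P)$ on which $c$ differs from $c_P$. The next lemma is all we need to know about rationality.

\begin{lemma}\label{lem:one}
Let $P$ be a preference and $c$ a choice function.
\begin{enumerate}
\item[(i)] If $d_P(c)=0$, then $c$ is rational.
\item[(ii)] If $d_P(c)=1$, then $c$ is irrational.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $P'$ be the \emph{twin} of $P$, obtained by swapping its two worst alternatives. The functions $c_P$ and $c_{P'}$ differ exactly on the bottom pair, so $c$ is one of them.

(ii) Suppose that $c=c_Q$ for a preference $Q$, and that $a=c_P(A)$ differs from $b=c_Q(A)$ for some $A\in\mathcal A(P)$. Then $aPb$ and $bQa$. As $A$ is not the bottom pair, $P$ ranks some $z\ne b$ below $a$. Hence $\{a,b\}$ and $\{a,b,z\}$ both belong to $\mathcal A(P)$. From each of them $P$ selects $a$ and $Q$ does not, so $d_P(c)\ge2$.
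\end{proof}

Given \emph{costs} $w(a,A)\in\mathbb R$, the cost of $\rho$ is $w\cdot\rho=\sum_{(a,A)}w(a,A)\rho(a,A)$. In particular, a choice function costs $w\cdot c=\sum_A w(c(A),A)$. The opening example shows how costs enter the proof.

\begin{runex}[continued]
Suppose that costs are nonnegative and that the choices of $P$ are free. Let $w_1,w_2,w_3$ be the costs of $z$ in $xyz$, of $y$ in $xy$, and of $z$ in $xz$. The aggregate data cost at least $(w_1+w_2+w_3)/3$. Somebody who makes only the cheapest of these three departures, and otherwise follows $P$, is irrational and pays no more than that. So these costs cannot make every irrational choice function more expensive than the data.
\end{runex}

\begin{theorem}[{\citealp[Theorem 3.4]{CP}}]\label{thm:rnum}
Let $\mathcal A$ contain all binary and ternary menus. Then $\rho$ is an RNUM if and only if it satisfies the correlation bounds.
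\end{theorem}

\begin{proof}
\emph{Necessity.} By Lemma \ref{lem:one}(i), $d_P(c)\ge1$ for every irrational $c$. As $d_P$ is linear, the same holds for every mixture of irrational choice functions.

\emph{Sufficiency.} Suppose that $\rho$ satisfies the bounds and is not an RNUM. By the separating hyperplane theorem (Lemma \ref{lem:sep}), there are costs $w$ such that
\begin{equation}\label{eq:sep}
w\cdot c>t:=w\cdot\rho\qquad\text{for every irrational }c.
\end{equation}
Subtracting a constant from all costs in one menu lowers both sides equally. We may therefore assume that $\min_{a\in A}w(a,A)=0$ in every menu $A$, so that $w\ge0$ and $t\ge0$.

Select a zero-cost alternative from each menu. This choice function costs $0\le t$, so by \eqref{eq:sep} it is rational, say $c_P$. For $(a,A)\in E(P)$, change its selection in $A$ to $a$. The result costs $w(a,A)$ and is irrational by Lemma \ref{lem:one}(ii), so $w(a,A)>t$. Since $d_P(\rho)\ge1$,
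\begin{equation}\label{eq:contra}
t\;\ge\sum_{(a,A)\in E(P)}w(a,A)\,\rho(a,A)\;>\;t\,d_P(\rho)\;\ge\;t,
\end{equation}
a contradiction.
\end{proof}

\section{Irrational random utility models}\label{sec:irum}

\begin{definition}
An \emph{irrational RUM} (I-RUM) is a RUM that is also an RNUM.
\end{definition}

The main theorem of Caliari and Petri now follows.

\begin{theorem}[{\citealp[Theorem 4.3]{CP}}]\label{thm:irum}
Let $\mathcal A$ contain all binary and ternary menus. A RUM is an I-RUM if and only if it satisfies the correlation bounds.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:rnum} to the given RUM.
\end{proof}

Caliari and Petri draw two further facts about I-RUMs from their construction. Separation gives these as well. Call $c$ \emph{1-step away} if $d_P(c)=1$ for some $P$, and call a mixture of at most two rational choice functions a \emph{dual RUM}.

\begin{proposition}\label{pro:extra}
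Let $\mathcal A$ contain all binary and ternary menus. Every I-RUM is
\begin{enumerate}
\item[(i)] a mixture of 1-step away choice functions, and
\item[(ii)] a mixture of dual RUMs that satisfy the correlation bounds.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:extra}.
\end{proof}

\section{The fraction of irrational decision-makers: $\sigma$-RNUMs}\label{sec:sigma}

\begin{definition}
For $\sigma\in[0,1]$, a stochastic choice function is a \emph{$\sigma$-RNUM} if it is represented by an RCM that gives the irrational choice functions total probability at least $\sigma$.
\end{definition}

\citet[Section 5]{CP} characterize $\sigma$-RNUMs by the inequalities $\mathbb C^\rho_P-(K-2)\le1-\sigma$, that is, $d_P(\rho)\ge\sigma$. They deduce this from the case $\sigma=1$ by a further decomposition. Our argument applies directly.

\begin{proposition}\label{pro:sigma}
Let $\mathcal A$ contain all binary and ternary menus, and let $\sigma\in[0,1]$. Then $\rho$ is a $\sigma$-RNUM if and only if $d_P(\rho)\ge\sigma$ for every preference $P$.
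\end{proposition}

\begin{proof}
If $\mu$ represents $\rho$, then $d_P(\rho)=\sum_c\mu(c)d_P(c)$. By Lemma \ref{lem:one}(i), this is at least the probability of the irrational choice functions, which proves necessity.

Every $\rho$ is a $0$-RNUM, because choices can be drawn independently across menus. So let $\sigma>0$, and suppose that $\rho$ satisfies the inequalities but is not a $\sigma$-RNUM. The $\sigma$-RNUMs form a compact convex set. Hence there are costs $w$ under which each of them costs more than $t=w\cdot\rho$. Normalize $w$ as before. A zero-cost choice function is not a $\sigma$-RNUM, so it is rational, say $c_P$.

For $(a,A)\in E(P)$, let a fraction $\sigma$ of the population switch to $a$ in $A$, and let all other choices follow $c_P$. By Lemma \ref{lem:one}(ii) this gives a $\sigma$-RNUM. Its cost is $\sigma w(a,A)$, so $w(a,A)>t/\sigma$. As in \eqref{eq:contra}, we get $t>(t/\sigma)\,d_P(\rho)\ge t$, a contradiction.
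\end{proof}

The largest fraction of irrational decision-makers compatible with $\rho$ is therefore $\min\{1,\min_P d_P(\rho)\}$.

\section{Concluding remarks}

The proof uses two properties of a preference: making no departure from it is rational, and making exactly one is not. The first gives necessity and the second gives sufficiency. Binary and ternary menus serve only to secure these properties. This is why the extension to rich menu collections in Appendix \ref{app:rich} needs no new argument.

Being a proof by contradiction, ours does not display an irrational representation. The explicit construction of Caliari and Petri for two-type populations with a binding bound remains useful for that purpose.

\appendix

\section{Preliminaries on convex analysis}

For completeness we include the textbook proof of the one general result that we use.

\begin{lemma}[Separating hyperplane]\label{lem:sep}
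If $S\subseteq\mathbb R^m$ is compact and convex and $x\notin S$, then there is $w\in\mathbb R^m$ with $w\cdot y>w\cdot x$ for all $y\in S$.
\end{lemma}

\begin{proof}
If $S$ is empty, any $w$ will do. Otherwise let $y^*$ be a point of $S$ nearest to $x$, and put $w=y^*-x\ne0$. For $y\in S$, the function $\lambda\mapsto\|w+\lambda(y-y^*)\|^2$ on $[0,1]$ is smallest at $0$, so $w\cdot(y-y^*)\ge0$. Hence $w\cdot y\ge w\cdot y^*=w\cdot x+\|w\|^2>w\cdot x$.
\end{proof}

\section{Proof of Proposition \ref{pro:extra}}\label{app:extra}

Let $\rho=\sum_Q\mu(c_Q)\,c_Q$ be an I-RUM. By Theorem \ref{thm:irum}, $d_P(\rho)\ge1$ for every $P$.

\medskip

\noindent(i) If the claim fails, there are costs $w$ under which every 1-step away choice function costs more than $t=w\cdot\rho$. Normalize $w$ as in Theorem \ref{thm:rnum}. Since $\rho$ is a RUM, some $c_P$ costs at most $t$. Every single departure from $P$ then raises the cost, so $c_P$ selects a zero-cost alternative from every menu in $\mathcal A(P)$. After replacing $P$ by its twin if necessary, we have $w\cdot c_P=0$. Thus $w(a,A)>t$ for all $(a,A)\in E(P)$, and \eqref{eq:contra} gives a contradiction.

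\medskip

\noindent(ii) For preferences $P,Q$ with $d:=d_P(c_Q)>0$, put
\[
\rho_{PQ}=\Big(1-\frac1d\Big)c_P+\frac1d\,c_Q .
\]
Lemma \ref{lem:one}(ii) gives $d\ge2$. We first check that this dual RUM satisfies the bound at every preference $R$. If $d_R(c_P)=0$, then $P$ is $R$ or its twin, so $d_R=d_P$ and $d_R(\rho_{PQ})=1$. Otherwise $d_R(c_P)\ge2$, and $d_R(\rho_{PQ})\ge2(1-1/d)\ge1$.

Suppose that $\rho$ is not a mixture of the $\rho_{PQ}$. Choose costs $w$ under which each of them costs more than $t=w\cdot\rho$. Let $c_P$ be a cheapest rational choice function, and shift the costs in one menu so that $w\cdot c_P=0$. Then $w\cdot c_Q\ge0$ for all $Q$, and so $t\ge0$. Whenever $d_P(c_Q)>0$, the inequality $w\cdot\rho_{PQ}>t$ reads $w\cdot c_Q>t\,d_P(c_Q)$. Some $c_Q$ in the support of $\mu$ is of this kind, because $d_P(\rho)>0$. Averaging over $\mu$ gives $t>t\,d_P(\rho)\ge t$, a contradiction. \qed

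\section{Generalization}\label{app:rich}

We now drop the assumption that $\mathcal A$ contains all binary and ternary menus. The following condition is from \citet[Appendix D]{CP}.

\begin{definition}\label{def:rich}
A menu collection $\mathcal A$ is \emph{rich} if for each preference $P$ there are sets $C_P(A)$, with $c_P(A)\in C_P(A)\subseteq A$ for all $A\in\mathcal A$, such that every choice function $c$ satisfies:
\begin{enumerate}
\item[(i)] if $c(A)\in C_P(A)$ for every menu $A$, then $c$ is rational;
\item[(ii)] if $c(A)\notin C_P(A)$ for exactly one menu $A$, then $c$ is irrational.
\end{enumerate}
\end{definition}

These sets are determined by $P$, since $a\in C_P(A)$ exactly when switching $c_P$ to $a$ in $A$ leaves it rational. Redefine
\[
E(P)=\{(a,A):A\in\mathcal A,\ a\in A\setminus C_P(A)\},
\]
and define $d_P$ from $E(P)$ as before. The correlation bounds for a rich collection are
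\[
\sum_{A\in\mathcal A}\ \sum_{a\in C_P(A)}\rho(a,A)\le K-1\quad\text{for every }P,
\]
which again say that $d_P(\rho)\ge1$.

\begin{theorem}
Let $\mathcal A$ be rich and let $\sigma\in[0,1]$. Then $\rho$ is a $\sigma$-RNUM if and only if $d_P(\rho)\ge\sigma$ for every preference $P$. In particular, the correlation bounds characterize the RNUMs among all stochastic choice functions, and the I-RUMs among the RUMs.
\end{theorem}

\begin{proof}
The proofs of Theorem \ref{thm:rnum} and Proposition \ref{pro:sigma} use only the following facts about $E(P)$. First, $d_P(c_P)=0$, so switching $c_P$ at one pair in $E(P)$ gives a choice function $c$ with $d_P(c)=1$. Second, parts (i) and (ii) of Lemma \ref{lem:one} hold. The first fact holds here because $c_P(A)\in C_P(A)$, and the second is conditions (i) and (ii) of Definition \ref{def:rich}. Both proofs therefore apply without change.
\end{proof}

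\end{document}
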